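# Active Comparison Search Without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In comparison-based search, a user has one of $n$ catalog items in mind and repeatedly says which of two displayed items is closer to it. Answers are noisy, and a standard model has the user choose an item with probability proportional to an inverse power of its distance to the target. For catalogs in $\ell_p^d$, Lim and Auer (2011) found the target with $O((14d)^d\log n)$ queries. They noted that exponential dependence on $d$ is necessary for $p=\infty$, which left finite $p$ open, including the Euclidean case. We settle this question with a principle also used in Active Preference Optimization: always query the most uncertain comparison, so that one potential function controls all comparisons at once. First, we prove an $\Omega(d\log n)$ lower bound for every finite $p$. Next, we give an algorithm, *Active Comparison Search* (ACS), that needs $O(d\log n)$ queries in Euclidean space and $O(d\log d\,\log n)$ for every finite $p$. Finally, we identify the parameter that governs the problem in an arbitrary metric space, and deduce that the worst-case cost is always either $O(\log n)$ or $\Theta(n)$.

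## 1 Introduction

People can often recognize a face, a song or a product that they cannot describe. A search system can then show two items and ask which is closer to the one the user wants [8,10]. Human answers are reliable when one item is much closer, and nearly random when the two distances are similar. Lim and Auer [12] model this by letting the user choose a displayed item with probability proportional to $(\text{distance to the target})^{-\gamma}$. The same law underlies crowd kernel learning [16] and the scale-free oracle of [4]. It is a Bradley–Terry–Luce (BTL) model whose reward is a negative multiple of the log-distance.

Every query costs human effort, and only real catalog items can be displayed. Under this restriction, Lim and Auer [12, Theorem 2] bound the expected number of queries in $\ell_p^d$ by $O((14d)^d\log n)$. They call the exponential factor a drawback and point out that exponential growth cannot be avoided in $\ell_\infty^d$. Item embeddings are usually Euclidean and have hundreds of dimensions, where this bound is worse than showing every item. Is the exponential cost inherent in Euclidean space too? We show that it is not, and that the true cost is linear in $d$.

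### 1.1 Overview of Main Results

In this overview, $\gamma$ and $p$ are constants. We begin by showing that the choice of pairs must depend on earlier answers.

**Result 1 (Passive designs need linearly many queries).** *There is a catalog on the real line for which every learner that fixes its pairs in advance needs $\Omega(n)$ queries.*

The next result limits what adaptivity can achieve.

**Result 2 (Lower bound for every learner).** *For every finite $p$ and $n\ge d^2$, some catalog of at most $n$ points in $\ell_p^d$ requires $\Omega(d\log n)$ queries.*

Our main result is that ACS attains this bound.

**Result 3 (Optimal Euclidean search).** *For every catalog in $\ell_2^d$ and every target, ACS succeeds with probability $1-\delta$ after $O(d\log(n/\delta))$ queries.*

The guarantee does not depend on the spacing of the items or on the precision of their coordinates. It follows from a theorem about all metric spaces. That theorem uses the *flat number*, which is roughly the size of the largest nearly equilateral subset.

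**Result 4 (General distances).** *In a metric space with flat number $F$, ACS needs $O(F\log n)$ queries, and $\Omega(\min\{F,n\})$ are necessary. For large $n$, the worst-case cost in $\ell_p^d$ is as follows.*

| Norm | Lower bound | Upper bound |
|---|---|---|
| $p\in[2,4]\cup[6,8]\cup[10,12]\cup\cdots$ | $\Omega(d\log n)$ | $O(d\log n)$ |
| every other finite $p\ge1$ | $\Omega(d\log n)$ | $O(d\log(2d)\log n)$ |
| $p=\infty$ | $2^{\Omega(d)}\log n$ | $2^{O(d)}\log n$ |

### 1.2 Comparison with Prior Work

The closest work is [12], and we know of no earlier bound in its model that is polynomial in $d$ and $\log n$. Chumbalov et al. [4] prove convergence under the same noise when query points may be placed freely in a continuous space.

Other work on finite catalogs uses noiseless, fixed-error or abstaining oracles [8,9,10]. Its bounds are polynomial in a doubling or expansion constant, which can be exponential in $d$. For noiseless answers, inference dimension gives bounds that are polynomial in $d$ and the bit length of the features [5,11]. Those algorithms rely on resolving very small differences, which in our model produce almost fair coin flips.

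Our algorithm resembles Active Preference Optimization (APO) of Das, Chakraborty, Pacchiano and Ray Chowdhury [6]. APO maximizes an uncertainty score over all contexts and action pairs. A potential argument that involves only the queried comparisons then bounds the uncertainty of every comparison. We also maximize an uncertainty score, and rely on a geometric fact: if every comparison has low uncertainty and no candidate stands out, the catalog contains a large flat set. Remark 1 explains why the theorems of [6] do not apply directly.

Several of our tools are borrowed. Likelihood weights are standard in noisy search [12,13], and the square-root likelihood potential is standard in density estimation [17]. The trace–rank inequality is used for almost orthogonal vectors in [1] and for Thompson sampling in [14]. The integral formula in Appendix D extends that of Schoenberg [15].

For *exactly* equilateral sets, Alon and Pudlák [2] proved an $O(d\log d)$ size bound for odd integers $p$. We recall that [7] obtains, for such sets, the same two ranges of $p$ as our table. We have not rechecked that preprint and claim no priority for this split. Our proof for flat sets is self-contained.

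## 2 Problem Setup

A catalog $\mathcal X$ consists of $n\ge2$ points of a metric space $(M,\rho)$. An unknown target $z^*\in\mathcal X$ is fixed. The learner knows all distances within $\mathcal X$ and a parameter $\gamma>0$. Write $\ell(z,x)=\log\rho(z,x)$ and $\sigma(a)=1/(1+e^{-a})$.

A query displays a pair $(x,y)\in\mathcal X^2$. If the target is $z$, the user chooses $x$, using fresh randomness, with probability

$$
f_z(x,y)=\frac{\rho(z,y)^\gamma}{\rho(z,x)^\gamma+\rho(z,y)^\gamma}
=\sigma\big(\gamma\ell(z,y)-\gamma\ell(z,x)\big).
$$

We set $f_z(x,x)=1/2$. The target beats every other item with probability one, so $n-1$ queries always suffice. Throughout, $\Gamma=\max\{\gamma,\gamma^{-2}\}$.

**Performance Measure.** Let $Q(M,n)$ be the least $T$ such that every catalog of at most $n$ points in $M$ has a $T$-query learner that outputs the target with probability at least $2/3$, whatever the target is.

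**Definition 1 (Flat number).** Distinct points $x_1,\dots,x_m$ form a *flat set* if there are reals $w_1,\dots,w_m$ such that $\Delta_{ij}=\ell(x_i,x_j)-w_i-w_j$ satisfies

$$
\sum_{i:\,i\ne j}\Delta_{ij}^2\le1\qquad\text{for every }j.
$$

The *flat number* $\mathrm{fl}(M)$ is the supremum of the sizes of flat subsets of $M$.

Equilateral sets are flat, so $\mathrm{fl}(\mathcal X)\ge2$. Subsets and rescalings of flat sets are flat. In a flat set, a typical target that is not displayed answers $(x,y)$ with probability close to $\sigma(\gamma w_y-\gamma w_x)$, so the answer reveals little.

## 3 Lower Bounds

We first consider learners that ignore the answers when choosing pairs, such as one that samples pairs uniformly.

**Definition 2 (Passive learner).** A learner is *passive* if it chooses all its queries, possibly at random, before seeing any answer.

**Theorem 1 (Lower bound for passive learners).** *For every even $n$, there is an $n$-point catalog in $\mathbb R$ on which a passive learner needs more than $n/7$ queries to succeed with probability $2/3$ for every target.*

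*Proof (Sketch).* Arrange the items in very close pairs. Two twins can be told apart only by comparing them with each other, and a passive learner does not know which pair matters. The full proof is in Appendix A. ∎

We now allow arbitrary adaptive learners.

**Theorem 2 (Lower bound for all learners).**

*(a) Let $1\le p<\infty$ and $n\ge\max\{2,d^2\}$. Then $Q(\ell_p^d,n)\ge c_{p,\gamma}\,d\log n$ for some $c_{p,\gamma}>0$. Once $d\ge d_0(p,\gamma)$, one may take $c_{p,\gamma}=p^2/(2048\gamma^2)$.*

*(b) If $M$ contains a flat set of size $m$, where $2\le m\le n$, then $Q(M,n)\ge c_\gamma m$ for some $c_\gamma>0$. If $M$ is also a normed space, then $Q(M,n)\ge c_\gamma\, m\log n/\log m$.*

*Proof (Sketch).* A binary code supplies about $d^2$ points whose distances agree up to relative error $O(1/\sqrt d)$. Finding a target among them takes $\Omega(d\log d)$ queries. Replace each point by a tiny copy of the code, and repeat about $\log n/\log d$ times. The learner has to solve these levels in order. Part (b) uses a flat set in place of the code. The full proof is in Appendix B. ∎

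## 4 Our Approach: Active Comparison Search

ACS maintains a distribution $\mu_t$ over candidate targets. It scores each pair by how much the candidates disagree about the answer:

$$
b_t(x,y)=\operatorname{Var}_{z\sim\mu_t}\big[f_z(x,y)\big].
$$

This score is the counterpart of the APO bonus. For a linear reward with parameter covariance $\Sigma$, the variance of a reward difference is $\|\phi(x)-\phi(y)\|_\Sigma^2$, which APO maximizes with an inverse Hessian as $\Sigma$.

> **Algorithm 1** ACS: Active Comparison Search
>
> **Input:** catalog $\mathcal X$, parameter $\gamma$, a prior $\pi$ of full support, number of rounds $T$.
>
> Set $\lambda_1=\pi$ and make any item the *champion*. For $t=1,\dots,T$:
>
> 1. If $\lambda_t\equiv0$, leave the loop. Otherwise normalize $\lambda_t$ to a distribution $\mu_t$.
> 2. Query $(x_t,y_t)\in\arg\max_{x,y\in\mathcal X}b_t(x,y)$. Let $P_t(z)$ be the probability of the observed answer under target $z$.
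> 3. Take $z_t\in\arg\max_z\mu_t(z)$ and compare it with the champion. The winner becomes the champion.
> 4. Set $\lambda_{t+1}(z_t)=0$, and $\lambda_{t+1}(z)=\lambda_t(z)\sqrt{P_t(z)}$ for $z\ne z_t$.
>
> **Output:** the champion.

A round uses two queries and $O(n^3)$ arithmetic operations. ACS uses distances only, and its choice of queries does not depend on $T$ or on the flat number.

### 4.1 Query Complexity of ACS

**Theorem 3 (Guarantee for ACS).** *For every catalog in any metric space and every target $z^*$, ACS fails with probability at most*

$$
\frac1{\pi(z^*)}\exp\Big(-\frac{T}{4\cdot10^5\,\Gamma\,\mathrm{fl}(\mathcal X)}\Big).
$$

*Moreover, $\mathrm{fl}(\ell_2^d)\le42(d+3)$. With the uniform prior, $O(\Gamma d\log(n/\delta))$ queries therefore suffice in Euclidean space for failure probability $\delta$.*

**Comparison with the lower bound and dependence on $\gamma$.** Theorems 2 and 3 give

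$$
Q(\ell_2^d,n)=\Theta(d\log n)\qquad\text{for fixed }\gamma\text{ and }n\ge\max\{2,d^2\}.
$$

For $\gamma\le1$ and $d\ge d_0(2,\gamma)$, they give $\Theta(\gamma^{-2}d\log n)$ with absolute constants. For large $\gamma$, the upper bound grows only linearly in $\gamma$, even though the sigmoid is then exponentially flat on many pairs.

*Proof (Sketch).* The main step is the following lemma.

**Lemma 1 (Some pair is always uncertain).** *For every distribution $\mu$ on $\mathcal X$,*

$$
\max\Big\{\max_z\mu(z),\ \max_{x,y}\operatorname{Var}_{z\sim\mu}[f_z(x,y)]\Big\}\ \ge\ \frac1{2\cdot10^5\,\Gamma\,\mathrm{fl}(\mathcal X)}.
$$

Suppose both maxima were small. The triangle inequality gives an item $x_0$ that is evenly matched against many items $y$. On these pairs the sigmoid can be inverted stably, so $\ell(z,y)-\ell(z,x_0)$ barely depends on $z$. A random sample then contains a flat set that is too large.

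ACS acts on both maximizers in every round. As a result, the potential $1/\mu_t(z^*)$ contracts in expectation until the target becomes the champion. The Euclidean bound holds because a matrix of squared distances has rank at most $d+2$. The full proof is in Appendix C. ∎

**Remark 1.** The guarantees of [6] depend on an inverse sigmoid slope $\kappa$ or on the eluder dimension. Here $\kappa=\infty$, because the rewards are unbounded. The eluder dimension can be $n/2$ even on the line, as the twins of Theorem 1 show. The confidence-width bonus of [6] also equals one on every pair of surviving candidates. We instead measure disagreement by a variance.

**Remark 2 (Expected search time).** The cost in [12] is the number of queries until the target is displayed. Appendix C proves the bound of Theorem 3 for the event that the target has not been displayed after $T$ rounds. Summing over $T$ gives expected cost $O\big(\Gamma\,\mathrm{fl}(\mathcal X)(1+H(\pi))\big)$ when $z^*\sim\pi$, where $H$ is entropy.

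### 4.2 Generalization Beyond Euclidean Distance

To use Theorem 3 with another distance, it suffices to bound the flat number.

**Theorem 4 (Flat numbers of normed spaces).**

*(a) Every $d$-dimensional normed space has flat number $2^{O(d)}$, and $\mathrm{fl}(\ell_\infty^d)\ge2^d$.*

*(b) If $p\in[4j+2,4j+4]$ for an integer $j\ge0$, then $\mathrm{fl}(\ell_p^d)=O_p(d)$.*

*(c) For every $1\le p<\infty$, $\mathrm{fl}(\ell_p^d)=O_p(d\log(2d))$.*

The proof is in Appendix D. Together with Theorems 2 and 3, it gives the table in Result 4. We also obtain a dichotomy.

**Corollary 1.** *Fix $\gamma$ and a metric space $M$. If $\mathrm{fl}(M)<\infty$, then $Q(M,n)=O(\log n)$. Otherwise $Q(M,n)=\Theta(n)$.*

*Proof.* The first case is Theorem 3. In the second, apply Theorem 2(b) with $m=n$ and use $Q(M,n)\le n-1$. ∎

## 5 Conclusion

Noisy comparison search in Euclidean space takes $\Theta(d\log n)$ queries, and querying the most uncertain pair achieves this rate. Among the $\ell_p$ norms with $p$ fixed, only $p=\infty$ forces exponential dependence on the dimension. Two finer questions remain. A factor $\log d$ separates our bounds for some $p$, including $p=1$, and we have not determined the best dependence on $\gamma$ as $\gamma\to\infty$. Our results assume that $\gamma$ is known and that the target belongs to the catalog.

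# Appendix

## A Proof of Theorem 1

Let $\mathcal X=\{j,\ j+\eta:1\le j\le n/2\}$. For every query other than the pair $\{j,j+\eta\}$, we have $f_j(x,y)-f_{j+\eta}(x,y)\to0$ as $\eta\to0$. The convergence is uniform because there are finitely many queries.

Draw the target uniformly, and condition on the learner's $T\le n/7$ queries. The target's twin pair is among them with probability at most $2T/n$. If it is not, the two twins produce answer sequences at total variation distance $o(1)$, so the learner succeeds with probability at most $1/2+o(1)$. The overall success probability is at most $1/2+T/n+o(1)$, which is below $2/3$ for small $\eta$. ∎

## B Proof of Theorem 2

Call a finite catalog *$\tau$-hard* if every adaptive procedure displays a uniformly random target within its first $\tau$ queries with probability at most $1/2$. A learner can display its output as one extra query. Hence success probability $2/3$ on a $\tau$-hard catalog requires at least $\tau$ queries.

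**Lemma 2 (One level).**

*(i) A flat set of size $m$ is $\tau$-hard for $\tau=\lfloor m/(8+8\gamma^2)\rfloor$.*

*(ii) Suppose all log-distances among $N$ points lie within $\varepsilon$ of a common value. Then the points are $\tau$-hard whenever $8\tau e^{\tau\gamma^2\varepsilon^2}\le N$.*

*Proof.* Define a reference user who chooses $x$ over $y$ with probability $\sigma(\gamma w_y-\gamma w_x)$ in case (i), and $1/2$ in case (ii). Let $\mathbb P_0$ be the law of the first $\tau$ queries and answers for this user. Let $\mathbb P_z$ be the law when queries that display $z$ are answered by the reference user and all others follow $f_z$.

Let $H_z$ be the event that $z$ is displayed. Then $\mathbb P_z(H_z)$ equals the true probability of $H_z$ under target $z$, since the two processes agree until $z$ is first displayed. Also, $\sum_z\mathbb P_0(H_z)\le2\tau$.

(i) Since $\sigma'\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\sigma(a))\,\|\,\mathrm{Ber}(\sigma(b)))\le(a-b)^2/8$, as in [6]. For a fixed query $(x,y)$, the divergences summed over targets are at most

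$$
\frac{\gamma^2}{8}\sum_{z\notin\{x,y\}}(\Delta_{zy}-\Delta_{zx})^2\le\frac{\gamma^2}{2}.
$$

The chain rule gives $\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le\tau\gamma^2/2$. By the Pinsker and Jensen inequalities,

$$
\frac1m\sum_z\mathbb P_z(H_z)\le\frac{2\tau}m+\sqrt{\frac{\tau\gamma^2}{4m}}\le\frac14+\frac1{\sqrt{32}}<\frac12.
$$

(ii) Under $\mathbb P_z$, every answer probability $f$ satisfies $|f-1/2|\le\gamma\varepsilon/2$. Its likelihood ratio against a fair coin has second moment $1+4(f-1/2)^2\le1+\gamma^2\varepsilon^2$. Thus $\mathbb E_0[(d\mathbb P_z/d\mathbb P_0)^2]\le e^{\tau\gamma^2\varepsilon^2}$. By Cauchy–Schwarz,

$$
\frac1N\sum_z\mathbb P_z(H_z)\le\sqrt{\frac{2\tau}{N}\,e^{\tau\gamma^2\varepsilon^2}}\le\frac12.\qquad∎
$$

**Lemma 3 (Nesting).** *If a normed space $M$ contains a $\tau$-hard set $\mathcal A$ of $N$ points, then $Q(M,N^h)\ge h\tau/2$ for every integer $h\ge1$.*

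*Proof.* Identify $x\in\mathcal A^h$ with the point $\sum_{k=1}^h\eta^{k-1}x_k$. These points are distinct for small $\eta>0$. If $x$ first differs from the target $s$ at index $k$, their distance is $\eta^{k-1}(\rho(s_k,x_k)+O(\eta))$. As $\eta\to0$, the answer probabilities therefore converge to the following limit model:

- If one displayed item shares a longer prefix with $s$ than the other, it wins.
- If both first differ from $s$ at index $k$, then $x$ wins with probability $f_{s_k}(x_k,y_k)$.

We show that a learner with $T<h\tau/2$ queries fails with probability at least $1/2$ in the limit model when $s$ is uniform. This suffices, because for small $\eta$ the two transcript laws are at total variation distance less than $1/6$, uniformly over such learners.

Let the learner display its output as query $T+1$, and then display all items in turn. Say that query $t$ is in *phase* $k\in\{1,\dots,h\}$ if the longest prefix of $s$ shared by an item in queries $1,\dots,t$ has length $k-1$. Let $L_k$ be the number of queries in phase $k$. Exactly $\sum_kL_k$ queries precede the first display of $s$.

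Let $\mathcal G_k$ be generated by the learner's coins, by $s_1,\dots,s_{k-1}$, and by the answers in phases before $k$. Whether a query belongs to one of those phases, and the law of its answer if it does, depend on $s$ only through $s_1,\dots,s_{k-1}$. Hence $s_k$ is uniform given $\mathcal G_k$, and $L_1,\dots,L_{k-1}$ are $\mathcal G_k$-measurable.

Given $\mathcal G_k$, convert each subsequent query $(x,y)$ into a query for a search on $\mathcal A$ with target $s_k$:

- If both items begin with $s_1,\dots,s_{k-1}$, ask $(x_k,y_k)$ and pass on the answer.
- If only one does, say $x$, ask $(x_k,x_k)$ and report that $x$ won.
- If neither does, ask any query and generate the answer from the known prefix.

Until this search displays $s_k$, it reproduces the limit model and the queries remain in phase $k$. Since $\mathcal A$ is $\tau$-hard, $\Pr(L_k\ge\tau\mid\mathcal G_k)\ge1/2$.

It follows that $\sum_kL_k$ stochastically dominates $\tau\cdot\mathrm{Bin}(h,1/2)$. With probability at least $1/2$, it is at least $h\tau/2>T$. On that event, query $T+1$ does not display $s$, so the output is wrong. ∎

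*Proof of Theorem 2.* For fixed coins, $T$ binary answers allow at most $2^T$ outputs. Every $n$-point catalog therefore requires

$$
T\ge\log_2(2n/3).\tag{1}
$$

(a) By (1), it suffices to treat $d\ge d_0(p,\gamma)$. Let $q\ge16$ be the largest power of two that is at most $d$. For $a,b\in\mathbb F_q$, form the word $(\mathrm{Tr}(au+bu^3))_{u\in\mathbb F_q}\in\{0,1\}^q$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

The Carlitz–Uchiyama bound [3] states that $|\sum_u(-1)^{\mathrm{Tr}\,P(u)}|\le(r-1)\sqrt q$ for every polynomial $P$ over $\mathbb F_q$ of odd degree $r$. So these $N=q^2$ words have pairwise Hamming distances in $[q/2-\sqrt q,\ q/2+\sqrt q]$. Their log-distances in $\ell_p^d$ lie within $\varepsilon=4/(p\sqrt q)$ of $p^{-1}\log(q/2)$.

Take $\tau=\lfloor p^2q\log q/(64\gamma^2)\rfloor$, so that $e^{\tau\gamma^2\varepsilon^2}\le q^{1/4}$. For large $d_0$, we have $8\tau q^{1/4}\le q^2$ and $\tau\ge p^2q\log q/(128\gamma^2)$. Apply Lemmas 2(ii) and 3 with $h=\lfloor\log n/\log N\rfloor\ge\log n/(4\log q)$. This gives

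$$
Q(\ell_p^d,n)\ge\frac{p^2q\log n}{1024\gamma^2}\ge\frac{p^2d\log n}{2048\gamma^2}.
$$

(b) If $m\ge8+8\gamma^2$, the first claim follows from Lemma 2(i). The second follows by applying Lemma 3 with $h=\lfloor\log n/\log m\rfloor$. If $m<8+8\gamma^2$, both claims follow from (1), applied to a catalog of two points and of $n$ points respectively. ∎

## C Proof of Theorem 3

### C.1 Proof of Lemma 1

Write $F=\mathrm{fl}(\mathcal X)\ge2$, $\gamma_+=\max\{1,\gamma\}$ and $\gamma_-=\min\{1,\gamma\}$. Then $\Gamma=\gamma_+/\gamma_-^2$. Suppose that all atoms of $\mu$ and all the variances are at most $\beta=1/(2\cdot10^5\,\Gamma F)$. We construct a flat set with $F+1$ points, which is a contradiction.

**Step 1: near-ties are common.** Draw $x,y,z$ independently from $\mu$. They are distinct with probability at least $1-3\beta$. In any triangle, the two sides at a vertex opposite a shortest side differ by a factor of at most two. By symmetry,

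$$
\Pr\big(z\notin\{x,y\},\ |\ell(z,x)-\ell(z,y)|\le\log2\big)\ge\frac{1-3\beta}3\ge\frac5{16}.
$$

Fix $z$, and place $x\ne z$ in bin $\lfloor\gamma\ell(z,x)\rfloor$. Let $\nu_k$ be the mass of bin $k$. On the event above, the bins of $x$ and $y$ differ by at most $K=\lceil\gamma\log2\rceil$. By Cauchy–Schwarz,

$$
\sum_{|k-k'|\le K}\nu_k\nu_{k'}\le(2K+1)\sum_k\nu_k^2\le5\gamma_+\sum_k\nu_k^2.
$$

Averaging over $z$, the points $x$ and $y$ share a bin with probability at least $1/(16\gamma_+)$. In that case $f_z(x,y)\in[\sigma(-1),\sigma(1)]\subset[1/4,3/4]$.

**Step 2: one item is evenly matched against many.** Let $g(x,y)=\mathbb E_{z\sim\mu}f_z(x,y)$. Call a pair *contested* if $g(x,y)\in[1/8,7/8]$. For any other pair, Chebyshev's inequality gives $\Pr_z(f_z(x,y)\in[1/4,3/4])\le64\beta$.

By Step 1, a random pair is contested with probability at least $1/(16\gamma_+)-64\beta$. So there is an $x_0$ for which $B=\{y\ne x_0:(x_0,y)\text{ is contested}\}$ satisfies

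$$
\mu(B)\ge\frac1{16\gamma_+}-65\beta\ge\frac1{32\gamma_+}.
$$

**Step 3: log-distances in $B$ are nearly additive.** For $z,y\in B$, put $u_z=\ell(z,x_0)$ and define $v_y$ by $\sigma(\gamma v_y)=g(x_0,y)$. Then $|\gamma v_y|\le\log7$. For $z\ne y$, let $\xi(z,y)=\ell(z,y)-u_z-v_y$, so that

$$
f_z(x_0,y)=\sigma\big(\gamma v_y+\gamma\xi(z,y)\big).
$$

Define $c(z,y)=\min\{1,\xi(z,y)^2\}$ for $z\ne y$, and $c(y,y)=1$. The function $\sigma$ is increasing, and $\sigma'(a)\ge1/22$ when $|a|\le1+\log7$. Therefore

$$
\big(f_z(x_0,y)-g(x_0,y)\big)^2\ge\frac{\gamma_-^2}{484}\,c(z,y).
$$

This also holds for $z=y$, since $f_y(x_0,y)=0$ and $g(x_0,y)\ge1/8$.

Every pair $(x_0,y)$ has variance at most $\beta$. Writing $\mu_B$ for $\mu$ conditioned on $B$, we obtain, for every $y\in B$,

$$
\mathbb E_{z\sim\mu_B}\,c(z,y)\le\frac{484\,\beta}{\gamma_-^2\,\mu(B)}\le15488\,\Gamma\beta\le\frac1{12F}.
$$

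**Step 4: extracting a flat set.** Draw $m=2F+2\le3F$ points $z_1,\dots,z_m$ independently from $\mu_B$, and set

$$
S_j=\sum_{i:\,i\ne j}\big(c(z_i,z_j)+c(z_j,z_i)\big).
$$

Then $\mathbb ES_j\le2m/(12F)\le1/2$, so $\Pr(S_j<1)\ge1/2$. Some outcome therefore has at least $F+1$ indices with $S_j<1$.

The corresponding points are distinct, because a repeated point contributes at least one to $S_j$. For the same reason, $c=\xi^2$ on all pairs among them. With $w_j=(u_{z_j}+v_{z_j})/2$, we have

$$
\ell(z_i,z_j)-w_i-w_j=\tfrac12\big(\xi(z_i,z_j)+\xi(z_j,z_i)\big).
$$

For each retained $j$, the squares of these numbers sum to at most $S_j/2<1$. The retained points thus form a flat set of size greater than $F$. ∎

### C.2 The Potential Argument

Let $T^*$ be the first round with $z_t=z^*$. The target becomes the champion in that round and never loses afterwards. For $t\le T^*$, its weight is almost surely positive, so the loop has not stopped and $Z_t=1/\mu_t(z^*)\ge1$ is well defined.

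For $a,b\in[0,1]$, let $\mathrm{BC}(a,b)=\sqrt{ab}+\sqrt{(1-a)(1-b)}$. The standard inequality $(a-b)^2\le1-\mathrm{BC}(a,b)^2$ gives $\mathrm{BC}(a,b)\le1-(a-b)^2/2$.

The event $\{T^*>t\}$ is determined by the history $\mathcal H_t$ before round $t$. On this event, the update rule gives

$$
\mathbb E[Z_{t+1}\mid\mathcal H_t]=Z_t\sum_{z\ne z_t}\mu_t(z)\,\mathrm{BC}\big(f_z(x_t,y_t),f_{z^*}(x_t,y_t)\big).
$$

The sum is at most $1-\mu_t(z_t)$. It is also at most

$$
1-\tfrac12\,\mathbb E_{z\sim\mu_t}\big(f_z(x_t,y_t)-f_{z^*}(x_t,y_t)\big)^2\le1-\tfrac12\,b_t(x_t,y_t).
$$

Both $z_t$ and $(x_t,y_t)$ are maximizers. Lemma 1 therefore bounds the sum by $1-\beta/2$, with $\beta$ as in C.1. By induction,

$$
\Pr(T^*>T)\le\mathbb E\big[Z_{T+1}\mathbf 1\{T^*>T\}\big]\le(1-\beta/2)^T Z_1\le\frac{e^{-\beta T/2}}{\pi(z^*)}.
$$

This is the first claim of Theorem 3.

### C.3 The Euclidean Flat Number

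We set up the calculation for any finite $p$, for reuse in Appendix D. Let $x_1,\dots,x_m$ be flat in $\ell_p^d$, with weights $w_i$. Define

$$
D_{ij}=\|x_i-x_j\|_p^p,\qquad W=\operatorname{diag}(e^{-pw_i}),\qquad A=\mathbf 1\mathbf 1^\top-WDW.
$$

Then $A_{ii}=1$. For $i\ne j$, we have $|\Delta_{ij}|\le1$, so $|A_{ij}|=|1-e^{p\Delta_{ij}}|\le(e^p-1)|\Delta_{ij}|$. Hence

$$
\operatorname{tr}A=m,\qquad\|A\|_F^2\le\big(1+(e^p-1)^2\big)m\le e^{2p}m.\tag{2}
$$

For $p=2$, the identity $D_{ij}=\|x_i\|^2+\|x_j\|^2-2\langle x_i,x_j\rangle$ shows that $\operatorname{rank}A\le d+3$. Cauchy–Schwarz on the eigenvalues, together with $1+(e^2-1)^2<42$, gives

$$
m^2=(\operatorname{tr}A)^2\le\operatorname{rank}(A)\,\|A\|_F^2\le42(d+3)\,m.\qquad∎
$$

## D Proof of Theorem 4

**Lemma 4 (Flat sets have one scale).** *Let a flat set have at least three points. After deleting one point and rescaling the metric, all distances lie in $[e^{-8},1]$ and all weights are at least $-7/2$.*

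*Proof.* Order the points so that $w_1\le\dots\le w_m$. For $1<i<m$, the inequality $\rho(x_i,x_m)\le\rho(x_i,x_1)+\rho(x_1,x_m)$ gives

$$
e^{w_i+w_m-1}\le2e^{w_1+w_m+1}.
$$

Thus $w_i\le w_1+3$. After deleting $x_m$, all log-distances lie in $[2w_1-1,\ 2w_1+7]$. Rescale so that $w_1=-7/2$. ∎

**Part (a).** By Lemma 4 and the usual volume bound for separated points, a flat set in a $d$-dimensional normed space has at most $1+(1+2e^8)^d$ points. The cube $\{0,1\}^d$ is equilateral in $\ell_\infty^d$.

**A common inequality for (b) and (c).** Use the notation of C.3 and put $k=\lfloor p/2\rfloor$. Let $V\subseteq\mathbb R^m$ be any subspace containing the vectors $(x_{ic}^{\,j})_{i\le m}$ for all coordinates $c\le d$ and all powers $0\le j\le k$.

Let $\Pi$ be the orthogonal projection onto $WV+\mathbb R\mathbf 1$, and let $R=I-\Pi$. Since $R\mathbf 1=0$, Cauchy–Schwarz and (2) give

$$
m=\operatorname{tr}(\Pi A)+\operatorname{tr}(RAR)\le e^p\sqrt{(\dim V+1)\,m}-\operatorname{tr}(RWDWR).\tag{3}
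$$

If $y$ is in the range of $R$, then $a=Wy$ is orthogonal to $V$. Consequently,

$$
\sum_{i,i'}a_ia_{i'}(x_{ic}-x_{i'c})^{2j}=0\qquad(0\le j\le k),\tag{4}
$$

because every monomial in the expansion has degree at most $k$ in one of its two variables. If $p$ is an even integer, (4) shows that the last term of (3) is zero.

Otherwise $2k<p<2k+2$, and

$$
|s|^p=c_p\int_0^\infty\Big(\cos(\omega s)-\sum_{j=0}^k\frac{(-1)^j(\omega s)^{2j}}{(2j)!}\Big)\frac{d\omega}{\omega^{1+p}},
$$

where $c_p$ has sign $(-1)^{k+1}$. To see this, note that the integral converges at both ends and scales as $|s|^p$. The Taylor remainder of the cosine has constant sign $(-1)^{k+1}$, so the integral is nonzero for $s\neq0$.

Let $\varphi_{c,\omega}=(e^{\mathrm i\omega x_{ic}})_{i\le m}$. Insert the formula into $a^\top Da$, remove the polynomial terms by (4), and sum over an orthonormal basis $y$ of the range of $R$. This yields

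$$
\operatorname{tr}(RWDWR)=c_p\sum_{c=1}^d\int_0^\infty\|RW\varphi_{c,\omega}\|_2^2\,\frac{d\omega}{\omega^{1+p}}.\tag{5}
$$

**Part (b).** Here $p$ is an even integer or $k$ is odd. In both cases $\operatorname{tr}(RWDWR)\ge0$. The smallest admissible $V$ has dimension at most $kd+1$, so (3) gives $m\le e^{2p}(kd+2)$.

**Part (c).** We may assume that $p$ is not an even integer. Apply Lemma 4, let $m$ denote the number of remaining points, and translate one of them to the origin. Then $\|x_i\|_p\le1$ for all $i$, and $\|W\|_{\mathrm{op}}^2\le e^{7p}$.

Fix $\eta\in(0,1/2]$, to be chosen in terms of $p$ only, and put $r=\eta d^{-1/p}$. Cover $[-1,1]$ by the disjoint intervals

$$
[-r,r]\qquad\text{and}\qquad\pm\big(r(1+\eta)^j,\ r(1+\eta)^{j+1}\big],\quad j=0,1,\dots
$$

This takes $O(\eta^{-1}\log(d/\eta))$ intervals. The interval containing $x_{ic}$ has length $L_{ic}\le\max\{2r,\eta|x_{ic}|\}$. Therefore, for every $i$,

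$$
\sum_cL_{ic}^p\le(2\eta)^p+\eta^p\le(3\eta)^p.\tag{6}
$$

Let $V$ be spanned by the vectors $(\mathbf 1\{x_{ic}\in I\}\,x_{ic}^{\,j})_{i\le m}$, over all coordinates $c$, intervals $I$ and powers $0\le j\le k$. This subspace is admissible, and $\dim V=O_{p,\eta}(d\log(2d))$.

On an interval of length $L$, approximate $s\mapsto e^{\mathrm i\omega s}$ by its degree-$k$ Taylor polynomial at the midpoint if $\omega L\le1$, and by zero otherwise. The error is at most $\min\{1,(\omega L)^{k+1}\}$. The resulting approximation to $\varphi_{c,\omega}$ lies in the complex span of $V$, which $RW$ annihilates. Hence

$$
\|RW\varphi_{c,\omega}\|_2^2\le e^{7p}\sum_i\min\{1,(\omega L_{ic})^{2k+2}\}.
$$

Direct integration gives

$$
\int_0^\infty\min\{1,(\omega L)^{2k+2}\}\,\frac{d\omega}{\omega^{1+p}}=\Big(\frac1{2k+2-p}+\frac1p\Big)L^p.
$$

Combining this with (5) and (6), we get $|\operatorname{tr}(RWDWR)|\le C_p\,\eta^p m$, where $C_p$ depends only on $p$. Choose $\eta$ so that $C_p\eta^p\le1/2$. Then (3) gives

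$$
m\le4e^{2p}(\dim V+1)=O_p(d\log(2d)).
$$

Restoring the deleted point adds one. ∎
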